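# Kernel Mean Embeddings with Degenerate Spectral Densities: Sharp Smoothness Thresholds and Stability Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A translation invariant kernel with values in a von Neumann algebra defines a kernel mean embedding (KME) of algebra-valued measures on $\mathbb R^d$. This embedding is injective if the spectral density of the kernel is invertible. We determine what is possible when the density is singular at every frequency and has Hölder–Zygmund smoothness $s$. For matrix algebras, injectivity is possible exactly when $s\le d/2$, and rank one suffices for every matrix size. For algebras with a noncommutative diffuse part, the threshold doubles to $s\le d$. We also find how well such an embedding can control the Gaussian one. The critical Hölder exponent is $1-2s/d$ in the module norm. In the norm given by a trace, a noncommutative diffuse part raises it to $(d-s)/(d+s)$, and this value is attained.

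## 1 Introduction

A KME represents a measure by a vector, so that measures can be compared through inner products [1]. For a scalar translation invariant $c_0$-kernel, no information is lost exactly when the spectral measure has full support [2]. Hashimoto et al. [3] extended KMEs to measures with values in a von Neumann algebra $\mathcal A$, using reproducing kernel Hilbert modules (RKHMs). They proposed a support criterion for matrix algebras [3, Theorem 4.1]. Injectivity of translation invariant kernels over infinite dimensional algebras is listed as an open problem in [4].

However, a matrix-valued spectral density has a rank as well as a support. Full rank almost everywhere is sufficient, by Carmeli et al. [5]. The criterion of [3] asks only for full rank after integration over each open set, and an example of Guella [6] shows that this is not sufficient. The case left between these results includes a familiar model: filtering one latent process in $m$ ways gives a density of rank one [7]. Its KME reduces $m$ signed measures to a single scalar function.

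In this paper, we show how far the rank condition can be relaxed, and at what cost. The table summarizes the results for densities of smoothness $s$ that have $0$ as an isolated spectral value at every frequency.

| Algebra | Injectivity is possible | Critical exponent, RKHM norm | Critical exponent, tracial norm |
|---|---|---|---|
| commutative | never | – | – |
| noncommutative, with commutative diffuse part (e.g. $\mathbb C^{m\times m}$) | iff $s\le d/2$ | $1-2s/d$ | $1-2s/d$ |
| noncommutative diffuse part (e.g. a II$_1$ factor) | iff $s\le d$ | $1-2s/d$ | $(d-s)/(d+s)$ |

The positive results hold for all measures of finite variation, with no assumption on their support, moments or sign.

The obstructions start from Bernstein's theorem on absolutely convergent Fourier series [8]. Its dependence on the target Banach space goes back to Peetre [9]. The constructions combine Weierstrass-type series with two ideas from sparse recovery: incoherence [10], and the separation of several channels by random filters. Romberg and Neelamani [11] carried out the latter for finite sparse vectors. Here a single smooth filter must serve every sparsity level on an unbounded domain. The probabilistic input is an inequality of Rudelson and Vershynin [12].

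Section 2 gives the background and Section 3 introduces degenerate densities. Section 4 states the main theorems, Section 5 gives the extremal examples, and Section 6 draws consequences. All proofs are in the appendices.

## 2 Background

We recall the algebras in Subsection 2.1, the embedding in Subsection 2.2, and the smoothness classes in Subsection 2.3.

### 2.1 Von Neumann algebras

A von Neumann algebra is *atomic* if every nonzero projection dominates a minimal one. It is *diffuse* if it has no minimal projection. Every $\mathcal A$ is the direct sum of an atomic part and a diffuse part, either of which may be zero. We say that $\mathcal A$ is of

- *class A* if it is commutative;
- *class B* if it is noncommutative but its diffuse part is commutative;
- *class C* if its diffuse part is noncommutative.

The symbol $\tau$ denotes a faithful normal tracial state. Statements involving $\tau$ assume that one is given.

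### 2.2 KME with a spectral density

We consider $\mathcal A$-valued regular Borel measures $\mu$ on $\mathbb R^d$ of finite variation, as in [3]. That is,
$$\|\mu\|_{\rm TV}=\sup\sum_j\|\mu(E_j)\|<\infty,$$
where the supremum runs over finite Borel partitions. We put $\hat\mu(\omega)=\int e^{-2\pi \mathrm i\omega\cdot x}d\mu(x)$.

A *spectral density* is a norm continuous map $W:\mathbb R^d\to\mathcal A_+$ with $\int\|W\|<\infty$. It defines the $c_0$-kernel
$$k(x,y)=\int e^{2\pi \mathrm i\omega\cdot(x-y)}W(\omega)\,d\omega .$$
The KME $\Phi_W(\mu)=\int k(\cdot,x)\,d\mu(x)$ lies in the RKHM $\mathcal M_k$, and
$$|\Phi_W(\mu)|^2=\int\hat\mu(\omega)^*W(\omega)\hat\mu(\omega)\,d\omega. \tag{1}$$
By continuity, $\Phi_W(\mu)=0$ if and only if $W\hat\mu\equiv0$.

For a state $\varphi$, put $\|u\|_\varphi=\varphi(|u|^2)^{1/2}$. The RKHM norm is $\|u\|=\sup_\varphi\|u\|_\varphi$, and we call $\|u\|_\tau$ the *tracial norm*. Let $w(\omega)=e^{-\pi|\omega|^2}$. We write $\Phi_0$ for the Gaussian KME, whose density is $w1_{\mathcal A}$.

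### 2.3 Smoothness

For $s>0$, the Hölder–Zygmund class $\Lambda^s$ consists of the bounded continuous functions $f$ whose differences of order $\lfloor s\rfloor+1$ and step $h$ are uniformly $O(|h|^s)$ in norm. For noninteger $s$, this is the Hölder class $C^s$. We call $W$ *$s$-smooth* if $\chi W\in\Lambda^s$ for every $\chi\in C_c^\infty(\mathbb R^d)$.

## 3 Degenerate spectral densities

In this section, we define the kernels under study and describe a scheme for building them.

**Definition 3.1 (Degeneracy).** A spectral density $W$ is *degenerate on* $U$ if $0$ is an isolated point of the spectrum of $W(\omega)$ for every $\omega\in U$. It is *degenerate* if this holds with $U=\mathbb R^d$.

For matrices, this means $\det W=0$ on $U$. Some regularity is needed for the question to be interesting. Indeed, if a set $E$ and its complement meet every ball in positive measure, then the discontinuous rank-one density $\operatorname{diag}(w1_E,w1_{E^c})$ gives an injective KME.

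**Example 3.2 (cf. [6]).** Let $v=(1,e^{-2\pi \mathrm i\omega\cdot a})$ with $a\neq0$, and let $W=wv^*v$. Then $\int_UW$ is positive definite for every nonempty open $U$. However, $\Phi_W$ annihilates the measure with first column $(\delta_a,-\delta_0)^T$ and second column zero. Thus [3, Theorem 4.1] needs a stronger hypothesis.

**Definition 3.3 (Stability).** Let $0<\theta\le1$. A density $W$ is *$\theta$-stable* if there is a constant $C$ such that, for all $\mu$,
$$\|\Phi_0(\mu)\|\le C\,\|\Phi_W(\mu)\|^\theta\,\|\mu\|_{\rm TV}^{1-\theta}. \tag{2}$$
It is *$(\theta,\tau)$-stable* if (2) holds with the tracial norm in place of both RKHM norms.

Applied to differences of measures of bounded variation, (2) bounds the Gaussian maximum mean discrepancy by a power of the one defined by $W$. Either form of stability implies injectivity.

Let $(e_{ij})_{i,j=1}^m$, with $m\ge2$, be nonzero matrix units in $\mathcal A$. Put $p=\sum_ie_{ii}$ and $\mathcal B=e_{11}\mathcal Ae_{11}$. For $n\ge1$, let $u_n$ be a smooth map from $\mathbb R^d$ to the unitaries of $\mathcal B$. Assume that on each compact set,
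$$\|\partial^\alpha u_n\|\le C_\alpha2^{n|\alpha|}. \tag{3}$$
Let $\ell(n)\in\{1,\dots,m\}$ be congruent to $n$ modulo $m$. Put $c_n=2^{-ns}$ for $n\ge2$, and $c_1=1+\sum_{n\ge2}c_n$. Define
$$v_l=\sum_{\ell(n)=l}c_nu_n,\qquad v=\sum_{l=1}^mv_le_{1l},\qquad W=w\,(v^*v+1-p). \tag{4}$$

**Proposition 3.4.** *The map $W$ in (4) is a degenerate $s$-smooth spectral density. If $p=1$, the range projection of each $W(\omega)$ is equivalent to $e_{11}$.*

Thus (4) gives rank one in $\mathbb C^{m\times m}$, and range of trace $1/m$ in a II$_1$ factor.

## 4 Injectivity and stability of the KME

We give the thresholds for injectivity in Subsection 4.1 and the stability exponents in Subsection 4.2.

### 4.1 Injectivity

**Theorem 4.1.** *Let $s>0$. There is a degenerate $s$-smooth $\mathcal A$-valued spectral density with injective KME if and only if either $\mathcal A$ is of class B and $s\le d/2$, or $\mathcal A$ is of class C and $s\le d$.*

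The two thresholds differ because variation is measured in the operator norm. For a minimal projection $e$, the space $\mathcal Ae$ is a Hilbert space in that norm, so Plancherel's theorem is available. A diffuse algebra has no such projection.

### 4.2 Stability

Sharp inverse bounds for scalar kernels on a ball were obtained by Pegoraro [13]. The next theorem measures a different loss, the one caused by deficient rank.

**Theorem 4.2.** *Let $\mathcal A$ be noncommutative, and consider degenerate $s$-smooth spectral densities.*

1. *None is $\theta$-stable with $\theta>1-2s/d$. If $s<d/2$, there is one that is $\theta$-stable for every $\theta<1-2s/d$.*
2. *If $\mathcal A$ is of class B, the same holds for $(\theta,\tau)$-stability.*
3. *If $\mathcal A$ is of class C, a $(\theta,\tau)$-stable one exists if and only if $\theta\le(d-s)/(d+s)$.*

The negative parts of both theorems need degeneracy only locally.

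**Proposition 4.3.** *Let $W$ be $s$-smooth and degenerate on a nonempty open set.*

- *(a) If $\Phi_W$ is injective, then $\mathcal A$ is noncommutative and $s\le d$. In class B, moreover, $s\le d/2$.*
- *(b) If $W$ is $\theta$-stable, then $\theta\le1-2s/d$.*
- *(c) If $W$ is $(\theta,\tau)$-stable, then $\theta\le(d-s)/(d+s)$. In class B, moreover, $\theta\le1-2s/d$.*

## 5 Specific examples of degenerate kernels

The positive parts come from three choices of $u_n$ in (4). In the first two, $u_n$ is a scalar function times $e_{11}$.

### 5.1 Chirps

**Theorem 5.1.** *Let $s=d/2$ and $u_n(\omega)=e^{-\pi \mathrm i2^n|\omega|^2}$. Then $\Phi_W$ is injective.*

This kernel is rotation invariant, and its entries are explicit series of complex Gaussians.

### 5.2 Random phases

Fix a real function $\beta\in C_c^\infty((-1,2)^d)$ equal to $1$ on $[0,1]^d$. For each $n$, put $N=2^{n+2}$. Let $\xi_{n,z}$, for $n\ge1$ and $z\in\mathbb Z^d/N\mathbb Z^d$, be independent and uniform on $[0,1]$. Define the $\mathbb Z^d$-periodic functions
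$$u_n(\omega)=\exp\Big(2\pi \mathrm i\sum_{z\in\mathbb Z^d}\xi_{n,z}\,\beta(N\omega-z)\Big).$$
They satisfy (3) globally, with deterministic constants.

**Theorem 5.2.** *Let $0<s<d/2$. Almost surely, for each $\theta<1-2s/d$ there is $C$ such that*
$$\|\Phi_0(\mu)\|_\varphi\le C\|\Phi_W(\mu)\|_\varphi^\theta\|\mu\|_{\rm TV}^{1-\theta}$$
*for all measures $\mu$ and all states $\varphi$.*

### 5.3 Operator-valued delays

Suppose that $\mathcal B$ is diffuse and $\sigma$-finite. By (A4) in Appendix A, there are a faithful normal state $\sigma$ on $\mathcal B$, a diffuse commutative unital subalgebra $\mathcal C$, and a $\sigma$-preserving conditional expectation $E:\mathcal B\to\mathcal C$. If $\tau$ is given, we take $\sigma=\tau/\tau(e_{11})$.

The pair $(\mathcal C,\sigma)$ is $L^\infty$ of an atomless probability space. On this space, choose independent random vectors $X_n$, uniform on $[2^n,2^{n+1}]^d$. Regard their coordinates as elements of $\mathcal C$, and put
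$$u_n(\omega)=e^{-2\pi \mathrm i\omega\cdot X_n}.$$

**Theorem 5.3.** *If $0<s\le d$, then $\Phi_W$ is injective. If $s<d$ and $\tau$ is given, then $W$ is $\big(\frac{d-s}{d+s},\tau\big)$-stable.*

## 6 Applications

### 6.1 A criterion for matrix-valued kernels

For smooth densities, the support condition has the following replacement.

**Corollary 6.1.** *Let $\mathcal A=\mathbb C^{m\times m}$, and let $W$ be $s$-smooth with $s>d/2$. Then $\Phi_W$ is injective if and only if $\{\det W\ne0\}$ is dense. This equivalence fails at $s=d/2$ for every $m\ge2$.*

### 6.2 Connection with universality

For matrix algebras, injectivity is equivalent to density of $\mathcal M_k$ in $C_0(\mathbb R^d,\mathcal A)$ [3, Theorem 4.5]. Theorem 5.1 therefore gives a universal $m$-output kernel built from one latent process.

The delay kernel behaves differently. Although its KME is injective, density fails even when it is tested with normal functionals.

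**Corollary 6.2.** *For the kernel of Theorem 5.3, there is a nonzero Bochner integrable family $(\lambda_x)$ of normal functionals on $\mathcal A$ such that $\int\lambda_x(f(x))\,dx=0$ for all $f\in\mathcal M_k$.*

## 7 Conclusions

A spectral density can be singular at every frequency and still give an injective, Hölder stable KME. We determined the permitted smoothness for every von Neumann algebra, including the endpoints, and found the critical stability exponents. One endpoint remains open: we do not know whether $\theta=1-2s/d$ itself is attained in parts 1 and 2 of Theorem 4.2.

# Appendix

Appendix A lists the results we cite. Appendix B proves the obstructions, and Appendix C proves the remaining statements.

## A Notations and cited results

Constants $C$ never depend on the measures or on the scale indices $j,J,n,n'$. The inverse Fourier transform of $q$ is $\check q$.

**(A1)** The class $\Lambda^s$ is a Banach algebra, and
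$$\|fg\|_{\Lambda^s}\le C(\|f\|_{\Lambda^s}\|g\|_\infty+\|f\|_\infty\|g\|_{\Lambda^s}).$$
See [14, Chapter 2]; the paraproduct proof applies unchanged to $\mathcal A$-valued functions. Applying this inequality to powers of $f$ shows that the spectral radius of $f$ in $\Lambda^s$ is at most $\|f\|_\infty$. A Neumann series for $(f^*f)^{-1}$ then shows that $f^{-1}\in\Lambda^s$ whenever $f\in\Lambda^s$ has a bounded pointwise inverse.

**(A2)** Fix $\eta\in C_c^\infty$, equal to $1$ on $\{|x|\le1\}$ and supported in $\{|x|\le2\}$. For compactly supported $q\in\Lambda^s$, put
$$f_0=\eta\check q,\qquad f_j=\big(\eta(2^{-j}\cdot)-\eta(2^{1-j}\cdot)\big)\check q\quad(j\ge1).$$
Then $q=\sum_j\hat f_j$, and
$$\|\hat f_j(\omega)\|\le C2^{-js}(1+|\omega|)^{-d-1}.$$
The factor $2^{-js}$ is the Littlewood–Paley estimate [14], applied after each functional of norm one. The decay in $\omega$ holds because $\hat f_j$ is the convolution of $q$ with a Schwartz function at scale $2^{-j}$.

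**(A3)** For a pure state $\varphi$, there is a net of positive norm-one elements $e_\alpha$ such that $\|e_\alpha ce_\alpha-\varphi(c)e_\alpha^2\|\to0$ for every $c$ [15]. Consequently $\|ce_\alpha\|\to\varphi(c^*c)^{1/2}$, uniformly for $c$ in norm compact sets.

**(A4)** A diffuse $\sigma$-finite von Neumann algebra has a faithful normal state with diffuse centralizer [16, Lemma 2.1]. Any faithful normal tracial state on it has this property. A maximal abelian subalgebra of the centralizer is diffuse, and it is the range of a state-preserving conditional expectation [17].

**(A5)** For a $D\times D$ matrix $T$, let $\|T\|_{(r)}$ be the largest operator norm of a principal submatrix of size at most $r$. Let $y_1,\dots,y_M\in\mathbb C^D$ have entries of modulus at most one, with $M,r\le D$. For independent signs $\epsilon_z$, Rudelson and Vershynin [12, Section 3] proved
$$\mathbb E\Big\|\sum_z\epsilon_zy_zy_z^*\Big\|_{(r)}\le C\sqrt r\,\log^2(2D)\,\Big\|\sum_zy_zy_z^*\Big\|_{(r)}^{1/2}.$$

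We also use an elementary fact. Let $\alpha,\gamma>0$ and $0\le b\le C$. Suppose that $a\le C(2^{n\alpha}b+2^{-n\gamma})$ for all $n\ge2$ in a residue class modulo $m$. Balancing the two terms gives
$$a\le C'b^{\gamma/(\alpha+\gamma)}. \tag{5}$$

## B Detailed derivation of Proposition 4.3

Let $W$ be degenerate on the open set $U$, and let $Q(\omega)$ be the projection onto the kernel of $W(\omega)$.

**Lemma B.1.** *There are $\omega_0\in U$ and $\chi\in C_c^\infty(U)$, equal to $1$ near $\omega_0$, such that $q=\chi Q\in\Lambda^s$.*

*Proof.* The relatively closed sets $\{\omega\in U:W(\omega)^2\ge W(\omega)/n\}$ cover $U$. By Baire's theorem, one of them contains a ball $B$, with centre $\omega_0$. On $B$, the spectrum of $W$ avoids $(0,1/n)$. Shrink $B$ so that $\|W-W(\omega_0)\|\le1/(4n)$ there.

Choose $\chi,\chi_1\in C_c^\infty(B)$ with values in $[0,1]$, such that $\chi=1$ near $\omega_0$ and $\chi_1=1$ on $\operatorname{supp}\chi$. Then
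$$\widetilde W=W(\omega_0)+\chi_1\,(W-W(\omega_0))$$
belongs to $\Lambda^s$. Its pointwise spectrum stays at distance at least $1/(4n)$ from the circle $|z|=1/(2n)$. By (A1), the integral $\frac1{2\pi \mathrm i}\oint(z-\widetilde W)^{-1}dz$ over this circle belongs to $\Lambda^s$. It equals $Q$ on $\operatorname{supp}\chi$. ∎

Take $f_j$ from (A2), and put $\mu_J=\sum_{j\le J}f_j\,dx$. Since $Wq=0$, equation (1) gives
$$\|\hat\mu_J-q\|_\infty\le C2^{-Js},\qquad\|\Phi_W(\mu_J)\|\le C2^{-Js}. \tag{6}$$
The function $f_j$ is supported in $\{|x|\le2^{j+1}\}$. For every state $\varphi$, we therefore have
$$\int\|f_j\|\le C2^{j(d-s)},\qquad\int\varphi(f_j^*f_j)^{1/2}\le C2^{j(d/2-s)}. \tag{7}$$
The first bound uses Fourier inversion. The second uses Cauchy–Schwarz and Plancherel's theorem in the GNS space of $\varphi$.

**Proof of (a).** Assume that $\Phi_W$ is injective. If $s>d$, then $\check q$ is integrable by (7). The nonzero measure $\check q\,dx$ is annihilated by $\Phi_W$, a contradiction.

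Let $z$ be a central projection with $z\mathcal A$ commutative. Distinct commuting projections are at distance one, so $zQ$ is constant near $\omega_0$. If $zQ(\omega_0)\neq0$, take a smooth bump $\chi_2$ supported in that neighbourhood. Then $\Phi_W$ annihilates $\check\chi_2\,zQ(\omega_0)\,dx$, again a contradiction. Thus $zQ(\omega_0)=0$. Since $Q(\omega_0)\ne0$, this excludes class A.

In class B, it follows that $Q(\omega_0)$ dominates a minimal projection $e$. The formula $ece=\varphi(c)e$ defines a state with $\|ce\|=\varphi(c^*c)^{1/2}$. If $s>d/2$, then (7) shows that $\check qe\,dx$ has finite variation. It is nonzero and is annihilated by $\Phi_W$. Hence $s\le d/2$. ∎

**Proof of (b).** Choose a pure state with $\varphi(Q(\omega_0))=1$, and take $e_\alpha$ from (A3). Apply (2) to $\mu_Je_\alpha$ and pass to the limit in $\alpha$. The density of $\mu_J$ is continuous and compactly supported, so the variations converge. By (6) and (7),
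$$\|\Phi_0(\mu_J)\|_\varphi\le C\,2^{-Js\theta}\big((J+1)2^{J(d/2-s)_+}\big)^{1-\theta}. \tag{8}$$
As $J\to\infty$, the left side tends to $\big(\int w\,\varphi(q^*q)\big)^{1/2}>0$. Therefore $s\theta\le(d/2-s)_+(1-\theta)$, which gives $\theta\le1-2s/d$. ∎

**Proof of (c).** Stability implies injectivity, so (a) applies. In class B, test $(\theta,\tau)$-stability on $\mu_Je$, with $e$ as in (a). Then $\|\Phi_0(\mu_Je)\|_\tau$ is bounded by the right side of (8), and it has a positive limit. Thus $\theta\le1-2s/d$.

For the general bound, we also localize in frequency. We know that $s\le d$. Fix a nonzero $\zeta\in C_c^\infty$, and put
$$R^d=(J+1)2^{J(d-s)},\qquad\zeta_R(x)=R^{-d}\zeta(x/R)e^{2\pi \mathrm i\omega_0\cdot x},\qquad\nu_J=\zeta_R*\mu_J.$$
The function $\zeta_R*f_j$ is supported in a ball of radius $C(R+2^j)$. Its norm is at most $\|\hat\zeta_R\|_1\|\hat f_j\|_\infty\le CR^{-d}2^{-js}$. Hence
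$$\|\nu_J\|_{\rm TV}\le C\sum_{j\le J}2^{-js}(1+2^j/R)^d\le C.$$
As $J\to\infty$, the function $R^d|\hat\zeta_R|^2/\|\zeta\|_2^2$ is a Schwartz approximate identity at $\omega_0$. So (1) and (6) give
$$\|\Phi_W(\nu_J)\|_\tau\le CR^{-d/2}2^{-Js},\qquad R^d\|\Phi_0(\nu_J)\|_\tau^2\to\|\zeta\|_2^2\,w(\omega_0)\,\tau(Q(\omega_0))>0.$$
Stability forces $R^{-d(1-\theta)/2}\le C2^{-Js\theta}$. Thus $(d-s)(1-\theta)\ge2s\theta$, which is the required bound. ∎

## C Proofs

### Proof of Proposition 3.4

By (3), a difference of $v_l$ of order $r>s$ and step $h$ is locally bounded by
$$C\sum_n2^{-ns}\min\{1,(2^n|h|)^r\}\le C|h|^s.$$
Thus $W$ is $s$-smooth by (A1). Also $\|W\|\le Cw$.

The choice of $c_1$ makes $v_1$ invertible in $\mathcal B$, with $v_1v_1^*\ge e_{11}$. Hence $vv^*\ge e_{11}$. It follows that the nonzero spectrum of $v^*v$ lies in $[1,\infty)$, and that its range projection is equivalent to $e_{11}$. Finally, $W$ annihilates the nonzero element $e_{21}-v_1^{-1}v_2$. ∎

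### A common identity

For a measure $\mu$, put $\mu_l=e_{1l}\mu$ and
$$F=v\hat\mu=\sum_nc_nu_n\hat\mu_{\ell(n)}.$$
With $T=|\Phi_0((1-p)\mu)|^2$, equation (1) gives
$$|\Phi_W(\mu)|^2=\int wF^*F+T,\qquad|\Phi_0(\mu)|^2=\sum_l\int w\,\hat\mu_l^*\hat\mu_l+T. \tag{9}$$
It therefore suffices to control each $\hat\mu_l$ by $F$.

Write $(F,G)_w=\int w\,\tau(F^*G)$, omitting $\tau$ for scalar functions. For $\ell(n)=l$, unitarity of $u_n$ gives
$$c_n\|\hat\mu_l\|_w^2=(u_n\hat\mu_l,F)_w-\sum_{n'\ne n}c_{n'}\,\tau\iint d\mu_l(x)^*\,h_{n,n'}(x-y)\,d\mu_{\ell(n')}(y), \tag{10}$$
where $h_{n,n'}$ is the inverse Fourier transform of $w\,u_n^*u_{n'}$.

### Proof of Theorem 5.1

Suppose $F=0$. The $u_n$ are scalar, so after applying a bounded functional we may assume that the $\mu_l$ are complex measures. Here
$$h_{n,n'}(x)=z^{-d/2}e^{-\pi|x|^2/z},\qquad z=1+\mathrm i(2^{n'}-2^n).$$
For $n'\ne n$, we have $|z|\ge2^{n-1}$ and $\operatorname{Re}(1/z)>0$. Thus $2^{nd/2}|h_{n,n'}|\le2^{d/2}$. For fixed $n'$ and $x$,
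$$2^{nd/2}h_{n,n'}(x)\to e^{\mathrm i\pi d/4}\qquad(n\to\infty).$$

Multiply (10) by $2^{nd/2}=1/c_n$, and let $n\to\infty$ with $\ell(n)=l$. Since $u_{n'}(0)=1$, dominated convergence gives
$$\|\hat\mu_l\|_w^2=-e^{\mathrm i\pi d/4}\,\overline{\hat\mu_l(0)}\sum_{n'}c_{n'}\hat\mu_{\ell(n')}(0)=-e^{\mathrm i\pi d/4}\,\overline{\hat\mu_l(0)}\,F(0)=0.$$
So every $\mu_l$ vanishes, and (9) proves injectivity. ∎

### Proof of Theorem 5.2

Call a sequence *$r$-sparse* if it has at most $r$ nonzero entries. Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $n'<n$, put
$$B_r(n,n')=\sup_{a,b}\Big|\int_{\mathbb T^d}\overline{u_{n'}\hat a}\;u_n\hat b\Big|,$$
where $a,b$ range over the $r$-sparse vectors in the unit ball of $\ell^2(\mathbb Z^d)$.

**Lemma C.1.** *Almost surely, for every $\varepsilon>0$ there is $C$ such that $B_r(n,n')\le C\sqrt r\,2^{-n(d/2-\varepsilon)}$ for all $r\ge1$ and all $n'<n$.*

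*Proof.* Fix $\varepsilon$. Since $B_r\le1$, we may assume $r\le N^d$. Put $L=\lceil N^{\varepsilon/d}\rceil$ and $R=LN$.

*Step 1: localization.* Let $h$ be the sequence with $\hat h=\overline{u_{n'}}u_n$. The integral defining $B_r$ equals $\langle a,h*b\rangle$. By (3), Parseval's identity and Cauchy–Schwarz, for a sufficiently large integer $A$,
$$\sum_{|x|_\infty>R}|h(x)|\le C_AN^AR^{d/2-A}\le CN^{-d}.$$
Partition $\mathbb Z^d$ into cubes of side $R$, and split $a$ and $b$ accordingly. Pairs of nonadjacent cubes contribute at most this tail. Each cube is equal or adjacent to $3^d$ cubes, and each such pair lies in a translate of $K=\{0,\dots,2R-1\}^d$. Cauchy–Schwarz and translation invariance give
$$B_r\le3^dB_r^K+CN^{-d},$$
where $B_r^K$ is the supremum restricted to vectors supported in $K$.

*Step 2: the expectation.* Condition on $u_{n'}$. For $t\in[0,1)^d$ and $z\in\{0,\dots,N-1\}^d$, put
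$$\omega_z=(t+z)/N,\qquad y_z=(e^{2\pi \mathrm i\omega_z\cdot x})_{x\in K}.$$
Then
$$B_r^K\le N^{-d}\int_{[0,1)^d}\Big\|\sum_z\hat h(\omega_z)\,y_zy_z^*\Big\|_{(2r)}dt.$$

The variable $\hat h(\omega_z)$ has modulus one and depends only on the $\xi_{n,z'}$ with $|z'-z|_\infty\le1$. Its dependence on $\xi_{n,z}$ is through the factor $e^{2\pi \mathrm i\xi_{n,z}}$, so it has mean zero. Within each residue class of $z$ modulo $4$, these variables are independent.

Since $N$ divides $2R$, the vectors $y_z$ are orthogonal, with squared norm $D=(2R)^d$. Apply symmetrization, the contraction principle and (A5) to each of the $4^d$ classes. This gives
$$\mathbb EB_r\le CN^{-d}\sqrt r\,\log^2(2D)\sqrt D+CN^{-d}\le C\sqrt r\,n^2N^{-d/2+\varepsilon/2}.$$

*Step 3: all scales.* Sum $B_r(n,n')/(\sqrt r\,N^{-d/2+\varepsilon})$ over all $n'<n$ and all dyadic $r\le N^d$. The expectation of this sum is at most $C\sum_nn^42^{-n\varepsilon/2}$, so the sum is almost surely finite. Monotonicity in $r$ covers the remaining values of $r$. Finally, intersect these events over rational $\varepsilon>0$. ∎

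Fix a realization as in the lemma, and let $0<\varepsilon<d/2-s$.

*Sequences.* Let $a_1,\dots,a_m\in\ell^1(\mathbb Z^d)$ be not all zero. Put
$$A_1=\max_l\|a_l\|_1,\qquad A_2=\max_l\|a_l\|_2,\qquad r=\lceil(A_1/A_2)^2\rceil.$$
Split each $a_l$ into blocks of $r$ entries, in decreasing order of modulus. The $\ell^2$ norms of the blocks sum to at most $A_2+A_1/\sqrt r\le2A_2$. Hence, for $n\ne n'$, the lemma gives
$$\Big|\int_{\mathbb T^d}\overline{u_n\hat a_l}\;u_{n'}\hat a_{l'}\Big|\le C2^{-\max(n,n')(d/2-\varepsilon)}A_1A_2.$$
Let $G=\sum_lv_l\hat a_l$, and choose $l$ with $\|a_l\|_2=A_2$. Pairing $G$ with $u_n\hat a_l$, where $\ell(n)=l$, gives
$$c_nA_2^2\le A_2\|G\|_2+C2^{-n(d/2-\varepsilon)}A_1A_2.$$
Any $m$ consecutive integers contain such an $n$. After enlarging $C$, we obtain for every $n$
$$A_2\le C2^{ns}\|G\|_2+C2^{-n(d/2-s-\varepsilon)}A_1. \tag{11}$$

*Complex measures.* Let $\psi$ be the Gaussian with $\hat\psi=\sqrt w$. For $t\in[0,1)^d$, put $a_l^t(z)=(\psi*\mu_l)(t+z)$. Then
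$$\|a_l^t\|_1\le C\|\mu_l\|_{\rm TV},\qquad\int\|a_l^t\|_2^2\,dt=\|\hat\mu_l\|_w^2.$$
A periodic Fourier multiplier acts separately on each coset $t+\mathbb Z^d$. Therefore the corresponding functions $G^t$ satisfy $\int\|G^t\|_2^2\,dt=\|F\|_w^2$. Taking the $L^2$ norm of (11) in $t$ gives
$$\|\hat\mu_l\|_w\le C2^{ns}\|F\|_w+C2^{-n(d/2-s-\varepsilon)}\sum_{l'}\|\mu_{l'}\|_{\rm TV}. \tag{12}$$

*Algebra-valued measures.* Let $(\pi,\xi)$ be the GNS representation of a state $\varphi$, and let $(\xi_b)$ be an orthonormal basis of its Hilbert space. Apply (12) to the complex measures $\mu_l^b=\langle\xi_b,\pi(\mu_l(\cdot))\xi\rangle$, and take the $\ell^2$ norm in $b$. Minkowski's inequality gives
$$\Big(\sum_b\|\mu_l^b\|_{\rm TV}^2\Big)^{1/2}\le\|\mu\|_{\rm TV}.$$
Together with (9), this yields
$$\|\Phi_0(\mu)\|_\varphi\le C2^{ns}\|\Phi_W(\mu)\|_\varphi+C2^{-n(d/2-s-\varepsilon)}\|\mu\|_{\rm TV},$$
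with $C$ independent of $\varphi$. Normalize $\|\mu\|_{\rm TV}=1$ and apply (5). The resulting exponent is $1-s/(d/2-\varepsilon)$, which tends to $1-2s/d$ as $\varepsilon\to0$. ∎

### Proof of Theorem 5.3

Here $h_{n,n'}(x)=w(x+X_n-X_{n'})$ is a positive element of $\mathcal C$. For $n\neq n'$, independence gives $\sigma(h_{n,n'}(x))=2^{-nd}\rho_{n,n'}(x)$, where
$$\rho_{n,n'}(x)=\sigma\Big(\int_{[2^n,2^{n+1}]^d}w(x+t-X_{n'})\,dt\Big).$$
We have $0\le\rho_{n,n'}\le1$. For fixed $n'$ and $x$, it tends to zero as $n\to\infty$.

First suppose that $\tau$ is given. For $h\in\mathcal C_+$, traciality implies
$$|\tau(a^*hb)|\le\|a\|\,\|b\|\,\sigma(h).$$
Thus (10) gives, for $\ell(n)=l$ and $n\ge2$,
$$2^{-ns}\|\hat\mu_l\|_w^2\le\|\hat\mu_l\|_w\|F\|_w+2^{-nd}\epsilon_n, \tag{13}$$
where
$$\epsilon_n=\sum_{n'\ne n}c_{n'}\iint\rho_{n,n'}(x-y)\,d|\mu_l|(x)\,d|\mu_{\ell(n')}|(y)$$
and $|\mu_l|$ is the variation measure. We have $\epsilon_n\le C\|\mu\|_{\rm TV}^2$, and $\epsilon_n\to0$ by dominated convergence.

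If $F=0$ and $s\le d$, then (13) gives $\|\hat\mu_l\|_w^2\le\epsilon_n\to0$. This proves injectivity. If $s<d$, solving the quadratic inequality (13) gives
$$\|\hat\mu_l\|_w\le2^{ns}\|F\|_w+C2^{-n(d-s)/2}\|\mu\|_{\rm TV}.$$
Equations (9) and (5) now give the exponent $(d-s)/(d+s)$.

Now suppose that no trace is given, and that $F=0$. For $c\in\mathcal Ae_{11}$, put $\nu_l=E(\mu_l(\cdot)c)$. These are $\mathcal C$-valued measures of finite variation. Since $v_l(\omega)\in\mathcal C$, they satisfy $\sum_lv_l\hat\nu_l=0$. The argument from (10) to (13), applied in the tracial algebra $(\mathcal C,\sigma)$, gives $\nu_l=0$. For a Borel set $S$, take $c=\mu_l(S)^*$. Since $E$ is faithful, $\mu_l(S)=0$. ∎

### Proof of Theorems 4.1 and 4.2

The negative statements are Proposition 4.3.

Every noncommutative von Neumann algebra contains two nonzero equivalent orthogonal projections, and hence $2\times2$ matrix units. So Theorems 5.1 and 5.2 apply. In class C, we can choose the matrix units in the diffuse part. Passing to a subprojection makes $e_{11}$ $\sigma$-finite, so Theorem 5.3 applies.

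The smoothness classes are nested. Moreover, stability with one exponent implies stability with every smaller exponent, because $\|\Phi_W(\mu)\|\le C\|\mu\|_{\rm TV}$. This gives all the existence statements. ∎

### Proof of Corollary 6.1

If $W$ is invertible on a dense set, then $W\hat\mu=0$ forces $\hat\mu=0$ by continuity. Otherwise $W$ is degenerate on a nonempty open set, and Proposition 4.3(a) applies. Theorem 5.1 gives the last assertion. ∎

### Proof of Corollary 6.2

Put $g_l(x)=\sum_{\ell(n)=l}c_nw(x-X_n)\in\mathcal C_+$, and define
$$\lambda_x(a)=\sigma\big(g_2(x)\,a\,e_{11}-g_1(x)\,e_{12}\,a\,e_{11}\big).$$
These functionals are normal. Using $E$, we get $\|\lambda_x\|\le\sigma(g_1(x)+g_2(x))$, which is integrable. They are nonzero because $\lambda_x(e_{11})>0$.

The Fourier transform of $w(\cdot-X_n)$ is $wu_n$. Termwise integration therefore gives
$$\int\lambda_x(k(x,y)c)\,dx=\int e^{-2\pi \mathrm i\omega\cdot y}\,w\,\sigma\big((v_2-e_{21}v_1)^*\,W\,c\,e_{11}\big)\,d\omega.$$
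Since $v_1$ and $v_2$ commute, $W(v_2-e_{21}v_1)=0$, so this integral vanishes. The functions $k(\cdot,y)c$ span a dense subspace of $\mathcal M_k$, and convergence in $\mathcal M_k$ implies uniform convergence. ∎
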